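# Functional ANOVA from Random Grids on Arbitrary Supports

Claude

*Autonomous unpublished manuscript*

## Abstract

Hooker (2007) proposed estimating the low-order structure of a black box by a weighted ANOVA on a random grid, and left the analysis of this estimate open. We carry out the analysis for arbitrary weights, with no condition on the shape of the support, the smoothness of the function or the dimension of the nuisance variables.

We first construct an anchored decomposition that never leaves the support. For models of any fixed order, it recovers an additive function exactly outside a set of probability $\epsilon$. Its cost is polynomial in the number of variables, in $1/\epsilon$ and in a local measure of dependence. We then prove that the grid fit is strongly consistent for every weight and every square integrable function. For tree weights its mean squared error is $O(1/N)$ on a grid of side $N$. Over all bounded weights and functions, the minimax error of the fit for a main effect is $N^{-1/3}$ up to a logarithmic factor, and Hooker's estimate attains it. For interactions, no estimate based on the grid is uniformly consistent.

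**Keywords:** extrapolation, grid estimates, anchored decomposition, nuisance parameters, minimax rates

## 1 Introduction

Suppose that a function $F$ of many variables can be trusted only on the set $\Omega$ where its inputs have positive density $w$. We would like to know whether $F$ is a sum of low dimensional functions on $\Omega$ and, if it is not, which such sum is closest.

Hooker (2007) suggested the following procedure for the effect of a small set of variables $x_u$. Draw $N$ values of each variable in $u$ and $N$ values of the remaining vector $x_{-u}$, and form all combinations. Regard these values as levels of categorical factors, and fit by least squares, with weights $w$, the ANOVA model that omits only the highest interaction. The high dimensional terms are never modelled: each of their values on the grid is a free parameter. Hooker noted that a formal analysis would have to treat them as nuisance parameters, and did not give one.

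### 1.1 Difficulties caused by empty regions

Divide the unit square into nine equal cells and remove the three on the diagonal. Let $F$ be the indicator of one remaining cell. Its double difference vanishes on every rectangle whose four corners lie in $\Omega$. Yet $F$ is not additive on $\Omega$, because its alternating sum around the six cells is not zero.

Local differences, such as those used by Apley and Zhu (2020), cannot see this interaction from inside $\Omega$. Comparison with a fixed anchor requires values outside $\Omega$. Longer rings of cells hide an interaction from larger grids, and with three factors the rings become surfaces. It is therefore not evident that random grids determine anything on a general support.

### 1.2 Three requirements for grid estimates

**Exact recovery.** An additive function should be recoverable from a moderate number of values inside $\Omega$. Theorem 3.1 does this for every model and every density. For a model with $K$ terms of order at most $m$, it uses $(C_mMK/\epsilon)^{2^{m+1}}$ values per point. Here $M$ measures the dependence between at most $m$ variables and the rest. It can stay bounded while the volume of $\Omega$ decreases exponentially with the dimension.

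**Consistency.** When $F$ is not additive, the grid fit should converge to the best additive approximation. Theorem 5.1 proves this for every $w$ and every square integrable $F$. The additive functions must be allowed to have non-integrable components, or the statement is false.

**Accuracy.** We should know how large a grid is needed. Theorems 6.1, 7.1 and 8.1 give the following mean squared errors for the fit.

| Weights | Main effects | Interactions |
|---|---|---|
| A fixed tree weight | $O(1/N)$ | $O(1/N)$ |
| Worst case over bounded $w$ and $F$ | between $cN^{-1/3}$ and $C(\log N/N)^{1/3}$ | at least $1/4$ for every $N$ |

The upper bounds are for Hooker's estimate, without modification. The lower bounds apply to every estimate computed from the grid.

### 1.3 Earlier work

The theory of Stone (1994) and Huang (1998), and the Riesz basis of Ferrere et al. (2026b), concern densities bounded above and away from zero on a rectangle. Chastaing, Gamboa, and Prieur (2012) bound the density below by products of its marginals. Il Idrissi et al. (2023) impose a condition on angles between subspaces. Kuskova, Zaytsev, and Coppedge (2026) identify interaction order in a Gaussian family outside both conditions. Lengerich et al. (2020) and Ferrere et al. (2026a) treat piecewise constant functions and categorical inputs. For two-way layouts, Jochmans and Weidner (2019) bound the error of fixed effects in terms of connectivity. Our general results assume no lower bound, angle or connectivity. We know of no earlier convergence theorem for Hooker's estimate.

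Additivity has been tested on full product sets (Dinur and Golubev 2019; Amireddy, Srinivasan, and Sudan 2023) and on expanding complexes (Kaufman and Lubotzky 2014). General theorems on hereditary properties (Austin and Tao 2010) cover dense supports and finitely many function values, but give no polynomial bound. The closedness of sums of measurable functions was studied by Borwein and Lewis (1992) and Rüschendorf and Thomsen (1997). A closedness statement is a by-product of Section 5, and we do not claim it as new.

### 1.4 Structure of the paper

Section 2 fixes notation. Section 3 constructs the anchored decomposition, and Section 4 uses it to detect additivity. Section 5 proves consistency and Section 6 treats tree weights. The worst case rate for main effects is obtained in Section 7, and the lower bounds in Section 8.

## 2 Additivity on the support

Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_k$ be a product of standard Borel spaces with a product probability measure $\mu=\mu_1\otimes\dots\otimes\mu_k$. A factor may be a single variable or a block of any dimension. The inputs have distribution $dP=w\,d\mu$, and $\Omega=\{w>0\}$. The functions $w$ and $F$ are Borel. We write $P_v$ for the marginal distribution of $x_v$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\mathcal L^2(P)$.

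A *model* is a nonempty family $\mathcal K$ of subsets of $\{1,\dots,k\}$ that is closed under taking subsets. It has $K$ members, the largest of size $m$.

**Definition 2.1.** *A function is* additive *on a set $S$ if it agrees on $S$ with $\sum_{v\in\mathcal K}f_v(x_v)$ for some real functions $f_v$. We denote by $\mathcal G$ the space of elements of $\mathcal L^2(P)$ that are almost surely equal to such a sum with Borel components.*

The *grid* generated by a collection of points consists of all combinations of their coordinates. A *contrast* is a finite combination $\sum_z c_zF(z)$ of values at points $z\in\Omega$ that vanishes for every additive function. It vanishes as soon as $F$ is additive on the points that it uses, since the components can be extended by zero.

Since $P$ has a density, so does $P$ relative to $P_v\otimes P_{-v}$. We put

$$\ell_v=\frac{dP}{d(P_v\otimes P_{-v})}.$$

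For example, take a graph on $k$ vertices with maximum degree $q$. Let $P$ be uniform on the points of $[0,1]^k$ with $\min(x_i,x_j)\le1/2$ on every edge, so that each edge carries the L-shaped support of Hooker's examples. The conditional density of $x_v$ given $x_{-v}$ is at most $2^{|v|}$. All neighbors of $v$ outside $v$ are at most $1/2$ with probability at least $2^{-q|v|}$, so the marginal density of $x_v$ is at least this large on its support. Hence $\ell_v\le2^{(q+1)m}$, whatever the value of $k$.

## 3 An anchored decomposition without extrapolation

The classical anchored decomposition (see Kuo et al. 2010) expresses the components of $F$ through its values at $(x_v,y_{-v})$ for one anchor $y$. We use many anchors, keep only the points that fall in $\Omega$, and remove the components in decreasing order of size. Propagating a solution from a random sample goes back, for graphs, to Goldreich, Goldwasser, and Ron (1998). To iterate it we need a class of equations that is preserved by elimination.

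**Definition 3.1.** *A* system of order $j$ *consists of a Borel set $\Omega_j\subseteq\Omega$, countable index sets $I_v$ for $v\in\mathcal K$ with $|v|\le j$, and for each $x$ an equation*

$$\sum_{|v|\le j}a_v(x)\cdot g_v(x_v)=b(x).\tag{1}$$

*The unknown $g_v$ takes values in $\mathbb R^{I_v}$, and $a_v(x)$ is a finitely supported rational vector indexed by $I_v$. The functions $a_v$ and $b$ are Borel and vanish off $\Omega_j$.*

The *residual* at $x$ is the right side of (1) minus the left side.

Given a finite or infinite list of anchors $y^1,y^2,\dots$, we form a system of order $j-1$. For $|v|=j$ write $x^{v,l}=(x_v,y^l_{-v})$. Call $l$ a *pivot* for $x_v$ if $a_v(x^{v,l})$ is outside the span of the vectors $a_v(x^{v,l'})$ with $l'<l$. Let $\Omega_{j-1}$ be the set of $x\in\Omega_j$ at which, for every $v$ of size $j$, there is a finite expansion

$$a_v(x)=\sum_{l\text{ pivot}}\lambda_{v,l}(x)\,a_v(x^{v,l}).\tag{2}$$

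The coefficients are then unique.

For every $s\in\mathcal K$ with $|s|\le j$, every $t\subsetneq s$ and every $l$, introduce a new unknown $g_{s,t,l}(x_t)\in\mathbb R^{I_s}$. Put $g_{s,s,l}=g_s$ when $|s|<j$. If $|v|=j$ and $s\ne v$, then $|s\cap v|<j$, and we may define

$$\beta_{v,l}(x_v)=b(x^{v,l})-\sum_{s\ne v}a_s(x^{v,l})\cdot g_{s,s\cap v,l}(x_{s\cap v}).$$

The new equation at $x\in\Omega_{j-1}$ is

$$\sum_{|t|<j}a_t(x)\cdot g_t(x_t)+\sum_{|v|=j}\ \sum_{l\text{ pivot}}\lambda_{v,l}(x)\beta_{v,l}(x_v)=b(x).\tag{3}$$

Move the terms in $b$ to the right, and collect $g_t$ and the $g_{s,t,l}$ with $s\supsetneq t$ into one vector $g'_t$. This makes (3) a system of order $j-1$. Every choice above is decided by countably many linear dependence tests on rational vectors, so the construction is jointly Borel in $x$ and the anchors.

**Lemma 3.1.** *(a) If (1) has a solution, then so does (3).*

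*(b) Any Borel $g'$, whether or not it solves (3), determines a Borel $g$ whose residual in (1) equals that of $g'$ in (3) on $\Omega_{j-1}$. For $|v|=j$, each coordinate of $g_v(x_v)$ is a finite linear combination of the $\beta_{v,l}(x_v)$ at pivots, with coefficients that do not depend on $b$ or $g'$.*

*Proof.* For (a), set $g_{s,t,l}(x_t)=g_s(x_t,y^l_{s\setminus t})$. Equation (1) at $x^{v,l}$ reads

$$a_v(x^{v,l})\cdot g_v(x_v)=\beta_{v,l}(x_v).\tag{4}$$

By (2), equation (3) is then the same as (1).

For (b), keep the $g_t$ with $|t|<j$, and define $g_v(x_v)$ by imposing (4) at the pivots. The pivot vectors are linearly independent. Complete them to a basis of the finitely supported vectors by adding coordinate vectors in a fixed order, and let $g_v(x_v)$ annihilate those added. This depends only on $x_v$ and has the stated form. By (2) the residuals agree. No relation between $g_{s,t,l}$ and $g_s$ is needed in this direction. □

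**Lemma 3.2.** *Let $n$ anchors be drawn independently from $P$. For every $M\ge1$,*

$$E\,P(\Omega_j\setminus\Omega_{j-1})\le\sum_{|v|=j}\left(P(\ell_v>M)+\frac{M|I_v|}{n+1}\right).$$

*With infinitely many anchors the left side is zero, even if the $I_v$ are infinite.*

*Proof.* First draw $x$ from $P_v\otimes P_{-v}$. Given $x_v$, the vectors $a_v(x),a_v(x^{v,1}),\dots,a_v(x^{v,n})$ are independent and identically distributed. At most $|I_v|$ of them lie outside the span of the others. By symmetry, (2) fails with probability at most $|I_v|/(n+1)$. Changing measure to $P$ on $\{\ell_v\le M\}$ gives the bound.

With infinitely many anchors, fix a finite $J\subseteq I_v$ and replace each vector by zero unless it is supported in $J$. The same argument, with $n\to\infty$, shows that (2) holds almost surely on the event that $a_v(x)$ is supported in $J$. There are countably many $J$, and $P\ll P_v\otimes P_{-v}$. □

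**Theorem 3.1.** *Let $M\ge1$ and $0<\epsilon\le1/2$, and put*

$$H=\left(\frac{2^m(m+1)MK}{\epsilon}\right)^{2^m}.$$

*From at most $H$ independent anchors with distribution $P$ one can construct a Borel set $\Omega'\subseteq\Omega$ and linear operators $T_v$ and $\Delta$ such that, for every $F$,*

$$F(x)=\sum_{v\in\mathcal K}T_vF(x_v)+\Delta F(x),\qquad x\in\Omega'.\tag{5}$$

*They have the following properties.*

1. *The functions $T_vF$ are Borel, and $\Delta F(x)$ is a contrast.*
2. *All terms of (5) at $x$ are computed from at most $H^2$ values of $F$. These are taken at points of $\Omega$ in the grid generated by $x$ and the anchors.*
3. $E\,P(\Omega\setminus\Omega')\le\epsilon+\sum_{v\in\mathcal K}P(\ell_v>M)$.

*With infinitely many anchors, (5) and property 1 hold with $P(\Omega')=1$ almost surely, and each term uses finitely many such values.*

*Proof.* Start from the system of order $m$ in which $\Omega_m=\Omega$, each $I_v$ is a singleton, $a_v=1_\Omega$ and $b=F1_\Omega$. Eliminate the orders $j=m,\dots,0$, using $n_j$ fresh anchors at order $j$. The coefficients never depend on $F$. Every right side at $x$ is a finite linear combination of values of $F$ at points of $\Omega$ in the stated grid.

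At the end no unknown remains. The equation reads $0=\Delta F(x)$ on $\Omega'=\Omega_{-1}$, and this defines $\Delta$. If $F$ is additive, the first system is solvable, so $\Delta F=0$ by Lemma 3.1(a). Thus $\Delta F(x)$ is a contrast. Applying Lemma 3.1(b) in the reverse order gives functions $g_v=T_vF$ whose residual on $\Omega'$ is $\Delta F$. This proves (5). Taking every $n_j$ infinite gives the last assertion, by Lemma 3.2.

For the finite version, let $D_j=\sum_v|I_v|$ in the system of order $j$, so that $D_m=K$. Take $n_j=\lfloor(m+1)MD_j/\epsilon\rfloor$. Lemma 3.2, applied conditionally on the earlier anchors, gives property 3.

Put $\gamma=2^m(m+1)M/\epsilon\ge2$. Each unknown produces at most $(2^m-1)n_j$ new ones, so

$$D_{j-1}\le2^mn_jD_j\le\gamma D_j^2,\qquad\text{and hence}\qquad\gamma D_j\le(\gamma K)^{2^{m-j}}.$$

It follows that $\sum_jn_j\le(m+1)2^{-m}H\le H$.

At order $j$ a point has at most $D_j$ pivots in all. One value of $b$ at that order therefore uses at most $\pi_j=\prod_{i>j}(1+D_i)$ values of $F$. Back substitution at $x$ uses $b$ only at pivots. Including $F(x)$ itself, the total is at most

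$$1+\sum_{j=0}^mD_j\pi_j=\prod_{j=0}^m(1+D_j)\le\prod_{j=0}^m\gamma D_j\le H^2.\qquad\square$$

The coefficients at one point of order $j-1$ are found by linear algebra from those at $1+Kn_j$ points of order $j$. For fixed $m$, the number of arithmetic operations and of tests of membership in $\Omega$ is therefore also polynomial in $H$. The values of $w$ are not needed.

## 4 Detecting additivity from grids

**Corollary 4.1.** *Suppose that $\ell_v\le M$ for all $v\in\mathcal K$, and let $0<\delta<1$. There is a test using $(C_mMK/\delta)^{2^{m+1}+1}$ values of $F$, all in $\Omega$, that always accepts when $F$ is additive on $\Omega$. It rejects with probability at least $2/3$ if $F$ differs from every sum of Borel components on a set of probability at least $\delta$.*

*Proof.* Take $\epsilon=\delta/12$ in Theorem 3.1. Draw $\lceil4/\delta\rceil$ further points from $P$, and reject if one of them lies in $\Omega'$ and has $\Delta F\ne0$. An additive function is never rejected. With probability at least $5/6$ we have $P(\Omega\setminus\Omega')\le\delta/2$. For a function as in the last sentence of the statement, (5) then shows that each point rejects with probability at least $\delta/2$. All fail to reject with probability at most $e^{-2}<1/6$. □

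**Corollary 4.2.** *A function $F$ is $P$-almost surely a sum of Borel components if and only if, for every $n$, it is almost surely additive on the part of $\Omega$ in the grid generated by $n$ independent points from $\mu$.*

*Proof.* Each grid point has distribution $\mu$, and a $P$-null subset of $\Omega$ is $\mu$-null. This gives necessity. Conversely, since $P\ll\mu$, the condition also holds for points drawn from $P$. Use infinitely many anchors in Theorem 3.1. By Fubini's theorem, for almost every choice of anchors we have $x\in\Omega'$ and $\Delta F(x)=0$ for $P$-almost every $x$. □

The existence of a density cannot be replaced by Hooker's condition of grid closure. Let $P$ be uniform on the two lines $x_2=x_1$ and $x_2=x_1+\alpha$ in the torus, with $\alpha$ irrational. From every point one can move along either axis to another point of the support, but no such path closes into a cycle. Every function is therefore additive on every finite subset. However, measurable components for the indicator of the second line would satisfy $f_2(x+\alpha)=f_2(x)+1$ almost everywhere. This is impossible, because rotation preserves the distribution of $f_2$.

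## 5 Consistency of the grid estimate

Draw $N$ independent levels from each $\mu_i$. They form a grid $z^\alpha$, indexed by $\alpha\in\{1,\dots,N\}^k$. For arrays on the grid put

$$\langle a,a'\rangle_N=N^{-k}\sum_\alpha w(z^\alpha)a_\alpha a'_\alpha,$$

and ignore entries of weight zero. Let $\Pi_N$ be the orthogonal projection onto arrays of the form $\sum_{v\in\mathcal K}c_v(\alpha_v)$. The *grid fit* is $\hat G_N=\Pi_NF$. If levels are repeated, symmetry shows that $\hat G_N$ takes equal values at equal points, so it is an additive function on the part of the grid in $\Omega$.

Hooker's estimate is the case in which the factors are the variables in $u$ and the block $x_{-u}$, so that $k=|u|+1$, and $\mathcal K$ consists of all proper subsets of the factors.

Define a self-adjoint operator $A_n$ on $\mathcal L^2(P)$ by

$$\langle h',A_nh\rangle=E\langle h',(I-\Pi_n)h\rangle_n.$$

Since $E\|h\|_n^2=\|h\|^2$, we have $0\le A_n\le I$. The kernel of $A_n$ consists of the functions that are almost surely additive on the part of $\Omega$ in a grid of side $n$. These kernels decrease with $n$, and by Corollary 4.2

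$$\mathcal G=\bigcap_n\ker A_n.\tag{6}$$

In particular $\mathcal G$ is closed. For $F\in\mathcal L^2(P)$, let $G$ be the projection of $F$ onto $\mathcal G$, and let $r=F-G$. Almost surely $\Pi_NG=G$, so $\hat G_N-G=\Pi_Nr$.

The next lemma controls a large grid by a small one.

**Lemma 5.1.** *For $2\le n\le N$ and $\theta=(n-1)/(N-1)$,*

$$E\|\hat G_N-G\|_N^2\le\langle r,\psi_\theta(A_n)r\rangle,\qquad\psi_\theta(a)=\frac{\theta(1-a)}{a+\theta(1-a)}.$$

*Proof.* Fix $h\in\mathcal L^2(P)$. For each subgrid $S$ of side $n$, let $\rho^S$ be the least squares residual of $h$ on $S$, extended by zero. It is orthogonal to every additive array on the large grid. Let $\bar\rho_\alpha$ be the average of $\rho^S_\alpha$ over the subgrids containing $\alpha$. Their number does not depend on $\alpha$, so $\Pi_N\bar\rho=0$ and

$$\|\Pi_Nr\|_N\le\|r-\bar\rho\|_N.$$

By exchangeability of the levels, for $\alpha\in S$,

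$$E[\rho^S_\alpha\mid z^\alpha]=A_nh(z^\alpha)\ \text{ on }\{z^\alpha\in\Omega\},\qquad E[w(z^\alpha)(\rho^S_\alpha)^2]=\langle h,A_nh\rangle.$$

Given $z^\alpha$, the variable $\bar\rho_\alpha$ is a $k$-sample U-statistic with degree $n-1$ in each of $k$ samples of size $N-1$. In the decomposition of Hoeffding (1948), averaging multiplies the variance of the part of degrees $(c_1,\dots,c_k)\ne0$ by $\prod_i\binom{n-1}{c_i}/\binom{N-1}{c_i}\le\theta$. Separating bias and variance gives

$$E\|r-\bar\rho\|_N^2\le\|r-A_nh\|^2+\theta\langle h,A_n(I-A_n)h\rangle.$$

Now take $h=(A_n+\theta(I-A_n))^{-1}r$. □

**Theorem 5.1.** *For every model, every weight and every $F\in\mathcal L^2(P)$,*

$$\|\hat G_N-G\|_N^2\longrightarrow0$$

*in expectation and, as levels are added to the grid, almost surely.*

*Proof.* As $\theta\to0$, the function $\psi_\theta$ converges boundedly to the indicator of $\{0\}$. By the spectral theorem and Lemma 5.1, the upper limit of the expectation is at most the squared norm of the projection of $r$ onto $\ker A_n$. By (6), this tends to zero as $n\to\infty$.

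For almost sure convergence, write

$$Z_N=\|\Pi_Nr\|_N^2=\max_a\left(2\langle r,a\rangle_N-\|a\|_N^2\right),$$

the maximum being over additive arrays. The objective is the average of the corresponding objectives on the subgrids of side $N-1$. Hence $Z_N\le E[Z_{N-1}\mid\mathcal F_N]$, where $\mathcal F_N$ consists of the events invariant under permutations of the first $N$ levels of each factor. Thus $Z_N$ is a nonnegative reversed submartingale. It converges almost surely, and the limit is zero by Fatou's lemma. □

For a main effect, $\mathcal G$ is the usual closure of the sums of square integrable components: truncate both terms of $a(x_1)-b(x_2)$ at a common level and use dominated convergence. Section 8 shows that for interactions $\mathcal G$ can be strictly larger.

## 6 Tree weights and individual effects

Suppose that each factor is divided into finitely many cells of positive probability, and call a product of cells a *box*. We say that $w$ is a *box weight* if $\Omega$ is a union of boxes and $0<w_0\le w\le B$ on $\Omega$. Tree densities, which Hooker uses in practice, are of this kind.

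In this section constants depend only on the model, the pattern of boxes, $w_0$, $B$ and a lower bound for the cell probabilities. They do not otherwise depend on the dimensions of the factors.

**Lemma 6.1.** *For a box weight there are $n\ge2$ and $C$ such that $\|F-G\|^2\le C\langle F,A_nF\rangle$ for all $F\in\mathcal L^2(P)$. Every element of $\mathcal G$ has a representation with square integrable components.*

*Proof.* Let $n-1$ be the number of boxes in $\Omega$. Carry out the construction of Section 3 using, at every order, one anchor from each of these boxes. By induction, the coefficients are constant on boxes and do not depend on the positions of the anchors within their boxes. If $y^l$ lies in the box of $x$, then so does $x^{v,l}$, and (2) holds. Thus $\Omega'=\Omega$, and all coefficients in (5) are bounded by a constant.

On the grid generated by $x$ and the anchors, the contrast $\Delta$ annihilates $\Pi_nF$. Therefore

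$$|\Delta F(x)|^2\le C\|(I-\Pi_n)F\|_n^2.$$

Draw $x$ from $P$ and each anchor from $\mu$ conditioned on its box. Their joint density with respect to $\mu^n$ is bounded, so $E\|\Delta F\|^2\le C\langle F,A_nF\rangle$. For almost all anchors the $T_vF$ are square integrable, being bounded combinations of sections of $F1_\Omega\in\mathcal L^2(\mu)$. Both assertions now follow from (5). □

We next pass from the fit to the effect itself. Take Hooker's model, with $u=\{1,\dots,k-1\}$, and let $\Omega_u$ be the projection of $\Omega$ on $x_u$. A function of $x_u$ is of *lower order* if it is additive for the proper subsets of $u$.

Call the effect *estimable* if the following holds on every finite grid that meets every cell, repeated levels being counted as distinct: whenever $\sum_vf_v=0$ on $\Omega$, the term $f_u$ is of lower order on $\Omega_u$. This says that the grid equations determine the effect, and it depends only on the pattern of boxes. It holds if $\Omega_u\times V\subseteq\Omega$ for some cell $V$ of the last factor, as in each of Hooker's simulations.

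The effect $f_u^*$ is the $u$-component of $G$ minus its projection onto the lower order functions in $\mathcal L^2(P_u)$. This is the effect defined by Hooker's reduced criterion, in which $x_{-u}$ is a single variable. His estimate $\hat f_u$ is obtained in the same way from $\hat G_N$ and $\langle\cdot,\cdot\rangle_N$.

Let $\mathcal E_N$ be the event that every cell receives at least half its expected number of levels. By the binomial tail bound, it has probability at least $1-Ce^{-cN}$.

**Theorem 6.1.** *For a box weight and any model, $E\|\hat G_N-G\|_N^2\le C\|F-G\|^2/N$. In Hooker's model, an estimable effect is uniquely defined, and*

$$E\left[\|\hat f_u-f_u^*\|_N^2\,1_{\mathcal E_N}\right]\le\frac{C\|F\|^2}{N}.$$

*Proof.* By Lemma 6.1, $A_n\ge I/C$ on its invariant subspace $\mathcal G^\perp$. Since $\psi_\theta(a)\le\theta/a$, Lemma 5.1 gives the first claim for $N\ge n$. For smaller $N$ use $E\|\Pi_Nr\|_N^2\le\|r\|^2$.

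We next show that square integrable components satisfy

$$\operatorname{dist}(f_u,\text{lower order functions})\le C\Big\|\sum_vf_v\Big\|.\tag{7}$$

The marginal density $w_u$ is a box weight. By Lemma 6.1, the square of the left side is at most a constant times the expected residual sum of squares of $f_u$ on a random grid of fixed size. Enlarge this grid by one random level from each cell of every factor, including the last. By estimability, the residual of $f_u$ on the enlarged grid is a linear function of the values of $\sum_vf_v$ at its points in $\Omega$. Only finitely many patterns occur, and the weights are bounded above and below, so these linear maps are uniformly bounded. Each grid point has a bounded density with respect to $\mu$. Taking expectations proves (7). It follows that $f_u^*$ is unique and that $\|f_u^*\|\le C\|F\|$.

On $\mathcal E_N$, the grid with its empirical measures is itself a space with a box weight of the same pattern. The normalization of $w$ played no role above, so (7) holds there too. Let $e$ be the grid projection of $f_u^*$ onto the lower order arrays. Applying (7) to $\hat G_N-G$ gives

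$$\|\hat f_u-(f_u^*-e)\|_N\le C\|\hat G_N-G\|_N.$$

It remains to bound $e$. Let $\hat w_u$ be the average of $w$ over the $N$ levels of the last factor. Write "ave" for an average over the grid in $x_u$, with all functions set to zero off $\Omega_u$. Then

$$\|e\|_N^2=\operatorname{ave}(w_uf_u^*e)+\operatorname{ave}\big((\hat w_u-w_u)f_u^*e\big).$$

In the first term we may replace $f_u^*$ by its lower order grid fit $e'$ for the weight $w_u$. On $\mathcal E_N$ both weights are bounded above and below on $\Omega_u$, so the Cauchy–Schwarz inequality gives

$$\|e\|_N^2\le C\operatorname{ave}(w_ue'^2)+C\operatorname{ave}\big((\hat w_u-w_u)^2f_u^{*2}\big).$$

The first term has expectation at most $C\|f_u^*\|^2/N$, by the first claim applied to $w_u$. So does the second, because $\hat w_u(x_u)$ has mean $w_u(x_u)$ and variance at most $B^2/N$. □

## 7 The worst case rate for main effects

We now take $k=2$ and the model $f_1(x_1)+f_2(x_2)$, and assume only that $w\le B$ and $|F|\le1$. The support may be disconnected or have arbitrarily narrow bottlenecks, and the components of $G$ may be unbounded.

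The plan is to compare a grid with a random half of itself. The first two lemmas are deterministic. They concern a table with $n$ rows $x$, columns $y$, weights $0\le w_{xy}\le B$ and entries $|F_{xy}|\le1$. We write RSS for the least weighted residual sum of squares of an additive fit.

**Lemma 7.1.** *If the table has $N$ columns, then for every $L>0$ there is an additive fit with row effects in $[0,L]$ whose residual sum of squares is at most $\mathrm{RSS}+32BnN/L$.*

*Proof.* Write the least squares fit as $g_{xy}=a_x-b_y$, and put

$$\chi_t(x,y)=1\{a_x>t\}-1\{b_y>t\},\qquad\kappa(t)=\sum w|\chi_t|.$$

Then $g=\int\chi_t\,dt$, and $\chi_t$ has the sign of $g$ wherever it is nonzero. Since $\chi_t$ is additive, the normal equations give

$$\sum w|g||\chi_t|=\sum wF\chi_t\le\kappa(t).\tag{8}$$

Entries with $|g|>2$ therefore contribute at most half of $\kappa(t)$. Every other contributing entry has both $a_x$ and $b_y$ within $2$ of $t$. If $n_t$ and $N_t$ count such rows and columns, then

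$$\kappa(t)\le2Bn_tN_t,\qquad\int n_t\,dt=4n,\qquad\int N_t\,dt=4N.$$

The set $S=\{t:n_t>4n/L\}$ has length at most $L$. Hence $g'=\int_S\chi_t\,dt$ is additive with row effects in $[0,L]$. Since $|g-g'|=\int_{S^c}|\chi_t|\,dt\le|g|$, inequality (8) gives

$$\sum w(g-g')^2\le\int_{S^c}\kappa(t)\,dt\le\frac{32BnN}{L}.$$

The claim follows from Pythagoras' theorem. □

For each column define a quadratic form on $\mathbb R^n$, which we identify with its matrix:

$$Q_y(c)=\min_t\sum_xw_{xy}(c_x-t)^2=\frac{\sum_{x,x'}w_{xy}w_{x'y}(c_x-c_{x'})^2}{2\sum_xw_{xy}}.$$

It is zero for an empty column. We have $0\le Q_y\le BI$, and $Q=\sum_yQ_y$ is the Laplacian of a weighted graph on the rows. Let $Q^+$ be its pseudoinverse.

The next lemma takes the place of a spectral gap. It is related to the localization of electrical flows (Schild, Rao, and Srivastava 2018). The use of entropy to control gradients of a heat kernel follows Benjamini et al. (2015).

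**Lemma 7.2.** *Let $\xi_y\in\mathbb R^n$ satisfy $\sum_x\xi_{xy}=0$ and $|\xi_{xy}|\le\tau w_{xy}$. Then $\xi_y$ lies in the range of $Q$, and*

$$\sum_y\xi_y^TQ^+\xi_y\le2B\tau^2n\log n.$$

*Proof.* A vector in $\ker Q$ is constant on $\{x:w_{xy}>0\}$, so it is orthogonal to $\xi_y$.

Let $p$ be a probability vector on the rows, and let $s$ be the mean of $\sqrt{p_x}$ with weights $w_{xy}$. Then $\sum_xw_{xy}(\sqrt{p_x}+s)^2\le4\sum_xw_{xy}p_x\le4B$. By the Cauchy–Schwarz inequality,

$$(\xi_y^Tp)^2=\Big(\sum_x\xi_{xy}(\sqrt{p_x}-s)(\sqrt{p_x}+s)\Big)^2\le4B\tau^2Q_y(\sqrt p).\tag{9}$$

Let $p_t^z$ be column $z$ of $e^{-tQ}$. It is a probability vector, and for $t>0$ it is positive exactly on the connected component of $z$. On that component, the derivative of its entropy is

$$(\log p_t^z)^TQp_t^z\ge4Q\big(\sqrt{p_t^z}\big),$$

because $(a-b)(\log a-\log b)\ge4(\sqrt a-\sqrt b)^2$. Entropy lies between $0$ and $\log n$, so $\int_0^\infty4Q(\sqrt{p_t^z})\,dt\le\log n$. Finally,

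$$\xi_y^TQ^+\xi_y=2\int_0^\infty|e^{-tQ}\xi_y|^2\,dt=2\sum_z\int_0^\infty(\xi_y^Tp_t^z)^2\,dt.$$

Sum over $y$ and apply (9). □

Let $R(n,N)$ be the expectation of $\mathrm{RSS}/(nN)$ on a random grid with $n$ rows and $N$ columns.

**Lemma 7.3.** *For every $L>0$,*

$$R(n,2N)-R(n,N)\le\frac{32B}{L}+\frac{5B(L+2)^2\log n}{N}.$$

*Proof.* Fix a table with $2N$ columns and arrange them in consecutive pairs. Let $J$ contain one column from each pair, chosen by independent fair coins, and put $Q_J=\sum_{y\in J}Q_y$.

With row effects $a$ and the best column effect, column $y$ has loss $\Phi_y(a)=Q_y(F_{\cdot y}-a)$. Let $a$ minimize $\sum_y\Phi_y$ over $[0,L]^n$. Then

$$\Phi_y(a+c)=\Phi_y(a)-2\xi_y^Tc+Q_y(c),$$

where $\xi_{xy}$ is $w_{xy}$ times the deviation of $F_{xy}-a_x$ from its weighted column mean. Lemma 7.2 applies with $\tau=L+2$.

Put $\zeta=\sum_{y\in J}\xi_y-\sum_{y\notin J}\xi_y$. Let $\Lambda$ be the largest eigenvalue of $Q/4-Q_J$, which is nonnegative because constant vectors lie in the kernel. If $a+c\in[0,L]^n$, optimality gives $\sum_y\xi_y^Tc\le0$, and therefore

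$$\begin{aligned}\sum_{y\in J}\big(\Phi_y(a+c)-\Phi_y(a)\big)&\ge-\zeta^Tc+\tfrac14Q(c)-\Lambda nL^2\\&\ge-\zeta^TQ^+\zeta-\Lambda nL^2.\end{aligned}\tag{10}$$

Independence of the coins and Lemma 7.2 give

$$E\,\zeta^TQ^+\zeta\le2\sum_y\xi_y^TQ^+\xi_y\le4B(L+2)^2n\log n.$$

To bound $\Lambda$ we use Lemma 3.4 of Tropp (2012): independent bounded random symmetric matrices $Y_j$ satisfy

$$E\operatorname{tr}\exp\Big(\sum_jY_j\Big)\le\operatorname{tr}\exp\Big(\sum_j\log Ee^{Y_j}\Big).$$

Take $Y_0=Q/(4B)$, and $Y_j=-Q_y/B$ for the column $y$ chosen from pair $j$. Since $e^{-s}\le1-s/2$ on $[0,1]$, we have $\log Ee^{Y_j}\le EY_j/2$ for $j\ge1$. These upper bounds sum to $-Q/(4B)$. Hence $Ee^{\Lambda/B}\le n$, and $E\Lambda\le B\log n$.

The expectation of $\sum_{y\in J}\Phi_y(a)$ is at least half the RSS of the full table. Combining (10) with Lemma 7.1 for the columns in $J$ gives

$$E\,\mathrm{RSS}(J)\ge\tfrac12\mathrm{RSS}-5B(L+2)^2n\log n-\frac{32BnN}{L}.$$

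Divide by $nN$ and average over the random table. □

**Theorem 7.1.** *There is an absolute constant $C$ such that, for any two factors, every weight $w\le B$, every $|F|\le1$ and every $N\ge2$,*

$$E\|\hat G_N-G\|_N^2\le CB\left(\frac{\log N}{N}\right)^{1/3}.$$

*Proof.* Apply Lemma 7.3 once to the columns and once to the rows, with $L=(N/\log2N)^{1/3}\ge1$. This gives

$$R(2N,2N)-R(N,N)\le CB\left(\frac{\log2N}{N}\right)^{1/3}.$$

By Pythagoras' theorem, $E\|\hat G_N-G\|_N^2=\|r\|^2-R(N,N)$. By Theorem 5.1, $R(N,N)\to\|r\|^2$. Summing the displayed inequality over $N,2N,4N,\dots$ proves the result. □

## 8 Lower bounds

Consider Hooker's model with $\mu$ uniform on $[0,1]^k$. Put

$$\mathcal R_N(k,B)=\inf_{\tilde G}\ \sup_{w\le B,\ |F|\le1}E\|\tilde G-G\|_N^2,$$

where $\tilde G$ is any estimate computed from the grid and the values of $w$ and $F$ on it.

**Theorem 8.1.** *There are absolute constants $c>0$ and $B_0$ such that, for every $N$ and every $k\ge3$,*

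$$\mathcal R_N(2,8)\ge cN^{-1/3},\qquad\mathcal R_N(k,B_0)\ge\frac14.$$

*Proof.* We describe each factor by finitely many levels, which stand for intervals with the stated probabilities. The functions $w$ and $F$ will be constant on boxes. By Lemma 6.1 we may average components within cells, so $G$ is the least squares fit in the finite table.

In each case we construct one function $F$ and two weights that agree except at one rare level. Let their fits be $G$ and $G'$, and let $\mathcal E$ be the event that the grid misses this level. On $\mathcal E$ the data and the norms agree. The larger of the two risks is therefore at least

$$\tfrac14E\left[\|G-G'\|_N^2\,1_{\mathcal E}\right]\ge\tfrac14\Pr(\mathcal E)\int_D(G-G')^2\,dP,\tag{11}$$

where $D$ is the set of points that avoid the rare level.

*Two factors.* Let $L=\lceil2N^{1/3}\rceil$. The rows are $U_0,\dots,U_L$ and $U_*$. Each of $U_0$, $U_L$ and $U_*$ has probability $1/4$, and the others share the remainder equally. The columns are $V_1,\dots,V_L$, each of probability $1/(4L)$, a rare column $V_0$ of probability $1/(4N)$, and a column $V_*$ carrying the rest.

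The first support consists of the path of boxes $(U_{j-1},V_j)$ and $(U_j,V_j)$ for $1\le j\le L$, together with $(U_0,V_*)$, $(U_0,V_0)$ and $(U_L,V_0)$. The second has $(U_*,V_0)$ in place of $(U_L,V_0)$. Take the uniform distribution on each. The two densities have the same nonzero value, which lies in $[1,8]$. Let $F=1$ on $(U_j,V_j)$ for $1\le j\le L$, and $F=0$ elsewhere.

The second support is a tree, so $G'=F$ there. The first has exactly one cycle. Its residual space is spanned by the function equal to $\pm1/P(\text{box})$ alternately around the cycle, and to zero elsewhere. Hence, on the cycle,

$$F-G=\pm\frac{L}{\rho\,P(\text{box})},\qquad\rho=\sum_{\text{cycle}}\frac1{P(\text{box})}.$$

The path contributes an amount $\rho_1$ of order $L^3$ to $\rho$, and the two boxes in $V_0$ contribute an amount of order $N$. The integral in (11) is $L^2\rho_1/\rho^2$, which has order $N^{-1/3}$. Also $\Pr(\mathcal E)\ge3/4$.

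*Three factors.* Form a cell complex from loops $\gamma_0,\dots,\gamma_L$ at a common point by attaching discs $e_0,\dots,e_{L+1}$ with boundaries

$$\partial e_0=\gamma_0,\qquad\partial e_j=\gamma_j-2\gamma_{j-1}\quad(1\le j\le L),\qquad\partial e_{L+1}=-2\gamma_L.$$

Its real two dimensional cycles are exactly the multiples of $\sum_j2^{-j}e_j$.

Triangulate the complex with a bounded number of triangles in each disc, and take the barycentric subdivision. Its vertices fall into three classes, and each triangle has one vertex in each class. These classes are our factors and the triangles form $\Omega$. Orient the triangles by the order of the classes. A function on the triangles is then a cycle exactly when all its two-way margins vanish. The cycle above takes the value $\sigma(t)2^{-j}$ on a triangle $t\subseteq e_j$, with $\sigma(t)=\pm1$.

The *depth* of a vertex is the least $j$ for which it belongs to the closed disc $e_j$. Each depth has boundedly many vertices. Within each factor, give a vertex of depth $j$ probability proportional to $2^{-j/3}$. A triangle in $e_j$ then has $\mu$-measure at least $c2^{-j}$. Give it $P$-probability proportional to $2^{-j}$, so that $w$ is bounded independently of $L$. Put $F=\sigma$ on $\Omega$ and $F=0$ elsewhere. The array $F(t)P(t)$ has zero two-way margins, so $G=0$.

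Choose a vertex of depth $L+1$ as the rare level. For the second weight, move the mass of one triangle at this vertex to another triangle at the same vertex. This at most doubles the bound on $w$. The new support carries no nonzero cycle, so every function on it is additive and $G'=F$. For fixed $N$, both $\Pr(\mathcal E)$ and the integral in (11) tend to one as $L\to\infty$.

For $k>3$, append $k-3$ independent fair signs as further factors and multiply $F$ by their product. Again $G=0$ and $G'=F$. □

The same construction explains the definition of $\mathcal G$. Continue the discs indefinitely, with $\partial e_j=\gamma_j-2\gamma_{j-1}$ for all $j\ge1$. The weight remains bounded, and $E(F\mid x_v)=0$ for every pair $v$. Thus $F$ is orthogonal to every square integrable function of two variables. However, there is no nonzero finite cycle. The countably many equations for an additive representation are therefore linearly independent, and so can be solved. The function $F$ is exactly additive on $\Omega$, and every grid reproduces it, although its projection onto the closed span of square integrable components is zero. A related phenomenon for sums of three non-integrable variables was found by Simons (1977).

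## 9 Conclusion

Random grids determine additive structure on the support of any density. Exact structure of a fixed order can be recovered and tested at polynomial cost, without extrapolation, whenever local dependence is bounded. For any square integrable function, Hooker's fit converges to the best additive approximation, although its nuisance terms are unrestricted. For main effects it is minimax up to a factor $(\log N)^{1/3}$. For interactions a uniform rate requires assumptions on the weight, and tree weights give the parametric rate.

Some questions remain. Theorem 3.1 concerns exact function values, and on irregular supports its coefficients may amplify noise. We do not know whether its exponent must grow exponentially in $m$, or whether the logarithm in Theorem 7.1 is needed. We have also not examined Hooker's proposed estimate of the sampling variance.
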